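\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fn}{\mathcal F_n}
\newcommand{\Sn}{\mathcal S_n}

\title{Asymptotic selective inference for pruned interaction trees\\
from unused prognostic covariates in randomized trials}
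\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A subgroup found by searching a randomized trial is ordinarily confirmed with new or held-out participants. We show that prognostic baseline covariates left out of the search can take their place. Extrapolating the covariate adjustment by a factor $1/\kappa$, where $\kappa$ is the share of variance it removes, gives a second estimator of each subgroup-average effect. We prove that this estimator is asymptotically normal and correctly centred conditional on a full-data pruned interaction tree, including its exact cut points and rounded scores. The theorem assumes independent participants, simple randomization, a fixed baseline score with uniformly positive correlation with the outcome, bounded fourth moments, a smooth error density, and children that each contain a fixed fraction of the trial. Variances may be unknown and unequal, and the tree's prognostic model may be wrong. For constant $\kappa$, intervals at every depth are asymptotically $\{(1-\kappa)/\kappa\}^{1/2}$ times as wide as naive intervals adjusted for the searched covariates. A companion test of no effect in a large rectangular subgroup is asymptotically valid after an arbitrary search that did not see the reserved covariates, under moment and nondegeneracy conditions alone. With optimal scores, both procedures attain local power bounds. We also give a necessary condition for root-$n$ inference on average effects after arbitrary searches.
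\end{abstract}

\section{Introduction}\label{sec:intro}
Investigators search randomized controlled trials (RCTs) for patients who respond unusually well or poorly to treatment. Interaction trees organize this search by repeatedly choosing the baseline rule with the largest treatment interaction \citep{Su2009}. The search favours subgroups in which chance has exaggerated the effect. Its findings therefore need confirmation, and a second trial is often unavailable.

Conditional selective inference seeks that confirmation in the same outcomes \citep{Fithian2014,Lee2016}. \citet{Neufeld2022} developed it for regression trees. \citet{Nakamura2026} extended it to covariate-adjusted interaction trees with fixed-penalty pruning, obtaining exact intervals for Gaussian outcomes with known variances. That paper leaves unknown variances, non-Gaussian outcomes and a misspecified prognosis open, and its target is a signed projection rather than a subgroup-average effect. It also documents a severe loss of precision. At the third stage of one simulation setting, the median and 90th-percentile widths were $8.16$ and $47.19$, against $2.27$ and $2.92$ under sample splitting. Such tails are characteristic of truncated-Gaussian intervals \citep{Kivaranovic2021}.

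Stable widths can be obtained by withholding information from the search. Honest trees withhold participants \citep{Athey2016}, and chiseling reveals them gradually \citep{Cheng2025}. Other methods add noise to the outcomes or the split scores \citep{Tian2018,Rasines2023,Leiner2025,Bakshi2024}. All of these must be arranged before the search. They do not apply to a deterministic tree already grown on every outcome, or to a subgroup found by unrecorded exploration of the whole trial; see \citet{Neufeld2026} for a review.

We show that an RCT can contain withheld information even when every outcome has been used. A chance difference between the arms tends to come with an imbalance in prognostic baseline covariates, whereas a true effect does not. Let $T$ be a subgroup estimate that ignores some such covariates. Let $T_{\rm adj}$ adjust for them, removing a share $\kappa$ of the variance. The adjusted estimate is still correlated with $T$, but the extrapolation
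\begin{equation}\label{eq:idea}
T+(T_{\rm adj}-T)/\kappa
\end{equation}
has the same target and is uncorrelated with $T$. We call a locally weighted version of \eqref{eq:idea} the \emph{replicate estimator}.

Zero correlation does not by itself justify conditioning on a tree. The number of possible trees grows with the sample size, and an exact cut point is decided by a few neighbouring outcomes, to which no central limit theorem applies. Theorem~\ref{thm:tree} shows that the replicate estimator is nevertheless asymptotically independent of the complete tree. Apart from moment conditions and a relevant score, it requires a smooth error density and children of size proportional to $n$. It needs no model for the prognosis, the treatment effect or the variances. Theorem~\ref{thm:any} conditions on all of the searched data, and so allows any search that reports large rectangular subgroups. It gives a model-free test of no effect, and intervals for average effects under an additional regression condition. Theorem~\ref{thm:limits} gives matching power bounds for optimally chosen scores. It also shows that the regression condition must hold for some score if root-$n$ inference on average effects is to survive arbitrary searches.

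Several ingredients have precedents. An inefficient estimator is an efficient one plus uncorrelated noise \citep{Hausman1978}. Reversing added noise to obtain an independent copy is the device of \citet{Rasines2023} and \citet{Leiner2025}; here the allocation supplies the noise. Formula \eqref{eq:idea} resembles reverse regression \citep{Goldberger1984} and the coefficient extrapolations of \citet{Altonji2005} and \citet{Oster2019}, where proportional selection on observed and unobserved factors is an assumption. Covariate adjustment follows \citet{Tsiatis2008}. Our test statistic has the form used by \citet{Mantel1963} and \citet{Shah2020}. Asymptotic selective inference with a fixed number of selection statistics is treated by \citet{Tibshirani2018} and \citet{Andrews2024}. To our knowledge, the use of unused covariates to replicate a subgroup search, the two conditional limit theorems and the accompanying bounds are new.

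Section~\ref{sec:setup} describes the trial and the tree, and Section~\ref{sec:procedure} defines the procedures. Section~\ref{sec:theory} states the results. Section~\ref{sec:honest} compares widths with honest estimation, and Section~\ref{sec:discussion} discusses the limitations. Proofs are in Appendix~\ref{app:proofs}.

\section{Problem setup and interaction trees}\label{sec:setup}

\subsection{RCT setting and the subgroup target}
Each participant has an assignment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and two sets of baseline covariates. The \emph{searched} covariates $X\in\R^p$ include everything the tree splits on or adjusts for. The \emph{reserved} covariates $W$ play no part in the search. Let $Z=z(X,W)$ be a real-valued prognostic score specified without the trial data, such as a baseline measurement of the outcome or a published risk score.

\begin{assumption}[Randomized trial]\label{ass:rct}
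The vectors $(X_i,W_i,Y_i(0),Y_i(1),A_i)$, $i\le n$, are independent and identically distributed, and $Y_i=Y_i(A_i)$. The assignment is independent of the other components, with known $\pi=\Prob(A=1)\in(0,1)$.
\end{assumption}

Write $m_a(x)=\E\{Y(a)\mid X=x\}$ and $\tau=m_1-m_0$. A \emph{box} is a product of intervals in $\R^p$. For a box $R$ containing $n_R$ participants, the target is the subgroup-average effect
\[
\theta_R=\frac1{n_R}\sum_{i:X_i\in R}\tau(X_i).
\]
Put $\bar z(x)=\E(Z\mid X=x)$ and
\[
\eps=Y-m_A(X),\qquad \zeta=Z-\bar z(X),\qquad
H=\frac A\pi-\frac{1-A}{1-\pi}.
\]
Define the following functions of $X$:
\begin{equation}\label{eq:moments}
\begin{gathered}
v_{yy}=\E(H^2\eps^2\mid X),\quad v_{yz}=\E(H^2\eps\zeta\mid X),\quad
v_{zz}=\E(H^2\zeta^2\mid X),\\
\beta=v_{yy}/v_{yz},\qquad \kappa=v_{yz}^2/(v_{yy}v_{zz}).
\end{gathered}
\end{equation}
Thus $\kappa(x)$ is the share of the variance of a local treatment comparison that linear adjustment for $Z$ removes.

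\begin{assumption}[Moments and a relevant score]\label{ass:moments}
The law of $(X,W,A,\eps)$ does not depend on $n$. The functions $m_0,m_1$ may depend on $n$, but are uniformly bounded and converge in $L^2$. Both $\bar z$ and $\E(\eps^4+\zeta^4\mid X,A)$ are bounded, and $v_{yy}$ is bounded away from zero. Almost surely, $\kappa<1$ and $v_{yz}\ge v_{yy}/\Gamma$ for a known constant $\Gamma$.
\end{assumption}
Letting the means vary covers constant effects, fixed heterogeneity, and heterogeneity that vanishes at any rate. In particular, it covers effects of order $n^{-1/2}$, for which selection matters most.

\begin{assumption}[Smooth errors]\label{ass:smooth}
Given $(X,A)$, the error $\eps$ has an absolutely continuous density. Its logarithmic derivative $\varrho$, evaluated at $\eps$, has bounded $\E(\varrho^4\mid X,A)$.
\end{assumption}
Gaussian, logistic, Laplace and $t_5$ errors are allowed. Their scale may be any unknown function of $(X,A)$ bounded away from zero and infinity.

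\subsection{Interaction trees}
We use the weighted least-squares tree of \citet{Nakamura2026}. Fix a bounded basis $b(x)$ whose first coordinate is one, and positive working weights $\omega(0),\omega(1)$. Put $V=\operatorname{diag}\{1/\omega(A_i)\}$. Neither the basis nor the weights need be correct. Taking $b=1$ and equal weights gives an unadjusted tree.

In a parent box, an \emph{oriented candidate} $s$ is a subset $I_s$ of its participants of the form $\{X_{ij}\le t\}$ or $\{X_{ij}>t\}$. The threshold $t$ ranges over all midpoints between adjacent observed values. Within the parent, regress $Y$ on
\[
f_{s,i}=\bigl(b(X_i)\trans,\ A_i,\ \ind\{i\in I_s\},\ A_i\ind\{i\in I_s\}\bigr)\trans
\]
with weights $\omega(A_i)$. The score $S_s=\ell_s\trans Y$ is the last coefficient, rescaled by a positive factor so that $\ell_s\trans V\ell_s=1$. The loading $\ell_s\in\R^n$ vanishes outside the parent. Reversing the orientation changes the sign of $S_s$, so maximizing $S_s$ is the same as maximizing $S_s^2$ and recording the sign.

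\begin{assumption}[Growth and pruning]\label{ass:tree}
Fix a maximum depth $D$ and $\gamma>0$. A candidate is eligible if each child $I$ satisfies
\[
n^{-1}\sum_{i\in I}b(X_i)b(X_i)\trans\succeq\gamma\,\mathrm{Id}.
\]
Every node of depth less than $D$ that has an eligible candidate is split by the one with the largest score. A fixed priority order resolves ties and chooses among rules giving the same partition. For a deterministic $\lambda_n\ge0$, set $F_w=0$ at leaves and
\[
F_w=\max\{0,\ S_w^2-\lambda_n+F_{w_L}+F_{w_R}\}
\]
at internal nodes. A split is retained if $F$ is positive there and at all of its ancestors.
\end{assumption}
Eligibility gives each child at least $\gamma n$ participants. For $b=1$ it requires nothing more.

\subsection{Outcome reuse and the inferential problem}
Fix a deterministic rounding unit $\delta_n\ge n^{-1/5}$. The \emph{search record} $O_n$ consists of the grown tree with its exact cut points and orientations, the pruned tree, and the rounded scores $\lfloor S_w/\delta_n\rfloor$ of all grown splits. We condition on one of
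\[
\Fn=\sigma\{(X_i,A_i)_{i\le n},\,O_n\},\qquad
\Sn=\sigma\{(X_i,A_i,Y_i)_{i\le n}\}.
\]
Conditioning on $\Fn$ accounts for growth, pruning, and any further pruning or reporting decision made from the record. Conditioning on $\Sn$ accounts for every analysis that does not use $W$.

\begin{definition}[Conditional normality]\label{def:normal}
Let $\mathcal H_n$ be $\Fn$ or $\Sn$. Statistics $t_R$ indexed by boxes are \emph{standard normal given $\mathcal H_n$} if the following holds. For every $\mathcal H_n$-measurable family of disjoint boxes $R_1,\ldots,R_J$ with $n_{R_j}\ge\gamma n$,
\[
\sup_{B\subset\R^J\ {\rm convex}}
\bigl|\Prob\{(t_{R_1},\ldots,t_{R_J})\in B\mid\mathcal H_n\}-N_J(0,\mathrm{Id})(B)\bigr|
\longrightarrow0\quad\text{in probability}.
\]
\end{definition}
This is an asymptotic guarantee. It allows an exceptional set of search outcomes whose total probability tends to zero.

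\section{Proposed selective inference procedure}\label{sec:procedure}

\subsection{Replicate estimates and confidence intervals}
Choose deterministic nested partitions of $\R^p$ that generate the Borel sets, with $o(n^{1/4})$ cells at sample size $n$. In each cell, compute the arm means $\widehat m_0,\widehat m_1$ of $Y$ and the pooled mean $\widehat z$ of $Z$. From the empirical variances and covariances within the two arms of the cell, compute
\[
\widehat v_{yy}=\frac{\widehat{\rm var}_1(Y)}{\pi}+\frac{\widehat{\rm var}_0(Y)}{1-\pi},\quad
\widehat v_{yz}=\frac{\widehat{\rm cov}_1(Y,Z)}{\pi}+\frac{\widehat{\rm cov}_0(Y,Z)}{1-\pi},\quad
\widehat\beta=\frac{\widehat v_{yy}}{\max(\widehat v_{yz},\widehat v_{yy}/\Gamma)}.
\]
Empty averages are zero, and $\widehat\beta=\Gamma$ if $\widehat v_{yy}=0$. Ordinary adjustment would use the slope $v_{yz}/v_{zz}$; the slope $\beta$ is $1/\kappa$ times as large. Evaluating the estimates in each participant's own cell, set
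\begin{equation}\label{eq:estimator}
\begin{gathered}
\widehat\psi_i=H_i\{Y_i-\widehat m_{A_i}-\widehat\beta\,(Z_i-\widehat z)\},\\
\widehat\theta_R=\frac1{n_R}\sum_{X_i\in R}(\widehat m_1-\widehat m_0+\widehat\psi_i),\qquad
\widehat s_R^{\,2}=\frac1{n_R^2}\sum_{X_i\in R}\widehat\psi_i^2,\qquad
t_R=\frac{\widehat\theta_R-\theta_R}{\widehat s_R}.
\end{gathered}
\end{equation}
For disjoint selected boxes and coefficients $a_j$, the interval for $\sum_ja_j\theta_{R_j}$ is
\begin{equation}\label{eq:interval}
\sum_ja_j\widehat\theta_{R_j}\ \pm\ z_{1-\alpha/2}\Bigl(\sum_ja_j^2\,\widehat s_{R_j}^{\,2}\Bigr)^{1/2},
\end{equation}
where $z_u=\Phi^{-1}(u)$. One box gives a subgroup effect. Two siblings with coefficients $(1,-1)$ give the interaction at a split. No truncation set is computed and no random numbers are drawn.

\subsection{An outcome-stratified test}
Fix a null value $\tau_0$ and put $U=Y-\tau_0A$. Let $\mathcal N\subset\R^p$ be a Borel set such that, for $X\in\mathcal N$, the variables $Y(1)-\tau_0$ and $Y(0)$ have the same law given $(X,W)$. The null hypothesis for a box is $R\subset\mathcal N$. For $\tau_0=0$, it states that treatment has no effect there.

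Fix a score $Z^*=z^*(X,W,U)$; the simplest choice is $-Z$. Partition the space of $(X,U)$ as above, and let $\widehat z_i^*$ be the mean of $Z^*$ in the cell of participant $i$, pooled over the arms. The statistic is
\begin{equation}\label{eq:test}
t_R^*=\frac{\sum_{X_i\in R}H_i(Z_i^*-\widehat z_i^*)}
{\{\sum_{X_i\in R}H_i^2(Z_i^*-\widehat z_i^*)^2\}^{1/2}}.
\end{equation}
With $Z^*=-Z$ and $\tau_0=0$, it asks whether treated participants reached the same outcomes as controls from a worse baseline prognosis.

\section{Theoretical analysis}\label{sec:theory}
We first identify the influence function of the replicate estimator. We then show that the search record is insensitive to perturbations in such directions, and deduce conditional normality. Arbitrary searches and optimality follow. Write $\norm\cdot$ for the $L^2$ norm and $\Gn g=n^{-1/2}\sum_i(g_i-\E g)$, and abbreviate $\ind\{X\in R\}$ to $\ind_R$.

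\subsection{Orthogonality of the replicate}
\begin{proposition}[Influence function and variance]\label{prop:expansion}
Under Assumptions~\ref{ass:rct} and~\ref{ass:moments}, the function $\psi=H(\eps-\beta\zeta)$ satisfies
\begin{equation}\label{eq:orth}
\E(\psi\mid X,A)=0,\qquad \E(\psi H\eps\mid X)=0,\qquad
\E(\psi^2\mid X)=v_{yy}\frac{1-\kappa}{\kappa}.
\end{equation}
Uniformly over boxes with $n_R\ge\gamma n$,
\begin{equation}\label{eq:expansion}
t_R=\frac{\Gn(\ind_R\psi)}{\norm{\ind_R\psi}}+o_P(1),\qquad
n_R\,\widehat s_R^{\,2}=\E\Bigl(v_{yy}\frac{1-\kappa}{\kappa}\Bigm|X\in R\Bigr)+o_P(1).
\end{equation}
\end{proposition}

\subsection{Insensitivity of the search record}
\begin{proposition}[Orthogonal perturbations preserve the tree]\label{prop:tree}
Suppose Assumptions~\ref{ass:rct}--\ref{ass:tree} hold, and let $P$ be the law of $(X,W,A,\eps)$. Let $\varphi$ be a bounded function of this vector that vanishes when $|\eps|>M$, for some $M$, and satisfies
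\begin{equation}\label{eq:tilt}
\E(\varphi\mid X,A)=0,\qquad\E(\varphi H\eps\mid X)=0.
\end{equation}
Keep $Y=m_A(X)+\eps$, and sample either from $P$ or from $(1+n^{-1/2}\varphi)P$. The total variation distance between the two laws of $\{(X_i,A_i)_{i\le n},O_n\}$ tends to zero.
\end{proposition}
Condition \eqref{eq:tilt} makes the perturbation move the mean outcome equally in the two arms. Randomization then makes it nearly invisible to every interaction score. The main work is to show that it also preserves the comparisons between neighbouring cut points.

\subsection{Selective tests and confidence intervals}
\begin{theorem}[Inference conditional on the complete tree]\label{thm:tree}
Under Assumptions~\ref{ass:rct}--\ref{ass:tree}, the statistics $t_R$ are standard normal given $\Fn$.
\end{theorem}

\begin{corollary}[Conditional coverage]\label{cor:coverage}
Under the same assumptions, take boxes as in Definition~\ref{def:normal} and $\Fn$-measurable coefficients, not all zero. The coverage of \eqref{eq:interval} conditional on $\Fn$ converges to $1-\alpha$ in probability. Its coverage conditional on any events $E_n\in\Fn$ with $\liminf\Prob(E_n)>0$ also converges to $1-\alpha$.
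\end{corollary}
By \eqref{eq:expansion}, the first-order width does not depend on how narrowly a split or its ancestors won. The leaf statistics are also asymptotically independent given the tree. Ordinary chi-squared tests and simultaneous intervals therefore apply to the selected leaves.

\begin{remark}[Several trees and cross-validation]\label{rem:cv}
Theorem~\ref{thm:tree} remains true for the combined record of any fixed finite family of trees satisfying Assumption~\ref{ass:tree}. They may use different bases, weights, penalties and prespecified subsets of participants. The record may also contain the rounded scores of each tree's splits recomputed on the complementary subset, wherever they are eligible there. A penalty chosen from these validation scores is therefore covered.
\end{remark}

\subsection{Conditioning on all searched data}
The next theorem uses neither the tree nor the smoothness assumption, and allows discrete outcomes.

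\begin{theorem}[Inference after an arbitrary search]\label{thm:any}
Suppose Assumption~\ref{ass:rct} holds.
\begin{enumerate}[label=(\alph*)]
\item Let the law of the trial be fixed, with $\E|Z^*|^4<\infty$. Put
\[
\psi^*=\ind_{\mathcal N}H\{Z^*-\E(Z^*\mid X,U)\},
\]
and suppose $\E(\psi^{*2}\mid X)>0$ almost surely on $\{X\in\mathcal N\}$. Then the statistics $t_R^*$, for boxes $R\subset\mathcal N$, are standard normal given $\Sn$.
\item If Assumption~\ref{ass:moments} holds and
\begin{equation}\label{eq:bridge}
\E(\beta\zeta\mid X,A,Y)=\eps,
\end{equation}
then the statistics $t_R$ are standard normal given $\Sn$, and Corollary~\ref{cor:coverage} holds with $\Sn$ in place of $\Fn$.
\end{enumerate}
\end{theorem}
Part (a) requires no rate for estimating $\E(Z^*\mid X,U)$. It also gives a conservative test of a common unknown additive effect in $J$ selected subgroups: reject if $\sum_j(t_{R_j}^*)^2$ exceeds the $\chi^2_J$ critical value for every $\tau_0$.

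Condition \eqref{eq:bridge} says that, given $X$, the regression of $Z$ on the outcome is linear with the same slope in both arms. It holds if $(Z,Y(0))$ is conditionally Gaussian and $Y(1)-Y(0)$ is a function of $X$. For a binary outcome, it holds if the conditional mean score of responders exceeds that of nonresponders by the same amount in both arms.

\subsection{Optimality and a necessary condition}
Fix a trial law with $\E Y^2<\infty$ and a box $R$ of positive probability, and put $f=\ind_R/\Prob(X\in R)$. The perturbations that preserve randomization and the law of $X$ have scores in
\[
\mathcal T=\{g\in L^2:\ \E(g\mid X)=0,\ \E(Hg\mid X,W)=0\}.
\]
For each $g\in\mathcal T$, Appendix~\ref{app:limits} constructs randomized trials with log-likelihood ratio $\Gn g-\norm g^2/2+o_P(1)$. They increase $\sqrt n\,\theta_R$ by $\E(gfH\eps)+o_P(1)$. We call them the \emph{local alternatives with score $g$}.

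Tests $\phi_n$ have \emph{level $\alpha$ given $T_n$} if $\limsup\E\{(\phi_n-\alpha)u(T_n)\}\le0$ for every bounded continuous $u\ge0$. This is validity when a finding is reported with probability proportional to $u(T_n)$. They have \emph{level $\alpha$ given $\Sn$} if $\E(\phi_n\mid\Sn)\le\alpha+o_P(1)$.

\begin{theorem}[Limits of replication]\label{thm:limits}
Suppose Assumption~\ref{ass:rct} holds, and fix $d>0$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{ass:moments} hold for the score
\begin{equation}\label{eq:optimal}
Z=(1-\pi)\E\{Y(1)\mid X,W\}+\pi\,\E\{Y(0)\mid X,W\}.
\end{equation}
Put $\sigma=\norm{f\psi}$ and $T_n=\Gn\{f(\kappa^{-1}-1)H\eps\}$. There are local alternatives increasing $\sqrt n\,\theta_R$ by $d$ against which all tests of level $\alpha$ given $T_n$ have asymptotic power at most $\Phi(d/\sigma-z_{1-\alpha})$. The test $t_R>z_{1-\alpha}$, with $\theta_R$ at its null value, has that level and attains the bound.
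\item In the setting of Theorem~\ref{thm:any}(a), let $R\subset\mathcal N$ and $\E(Z^*\mid X,W)=0$ on $R$. Against the local alternatives with score $d\,\ind_RHZ^*$, all tests of level $\alpha$ given $\Sn$ have asymptotic power at most $\Phi(d\norm{\ind_R\psi^*}-z_{1-\alpha})$. The test $t_R^*>z_{1-\alpha}$ attains the bound.
\item Suppose no square-integrable $h(X,W)$ satisfies $\E(h\mid X,A,Y)=\eps$ on $R$. For every $\eta>0$, there are local alternatives increasing $\sqrt n\,\theta_R$ by $d$ against which all tests of level $\alpha$ given $\Sn$ have asymptotic power at most $\alpha+\eta$.
\end{enumerate}
\end{theorem}
The statistic $T_n$ in (a) is a centred, weighted treatment comparison that adjusts for $X$ and ignores $W$. The bound therefore applies to every method that must remain valid after searches based on such comparisons. It does not exclude a gain from modelling one known selection event. Part (b) identifies the best $Z^*$ as the likelihood score of the anticipated effect.

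The equation in (c) is a bridge equation in the sense of \citet{Miao2018}, and \eqref{eq:bridge} says that $\beta\zeta$ solves it. It can fail in simple models. Suppose $W$ is scalar and, given $(X,A)$, is jointly Gaussian with $\eps$, with a nonsingular covariance matrix. Let their covariance be nonzero and common to the arms, but let the outcome variances differ. Completeness of the Gaussian location family forces $h$ to be linear in $W$, with a different slope for each arm, so no solution exists. Theorem~\ref{thm:tree} still applies to this model. Its conclusion thus depends on the structure of the interaction tree.

\section{Comparison with honest estimation}\label{sec:honest}
Suppose $\kappa$ is constant. An estimator fully adjusted for $X$ has conditional variance $v_{yy}$ per participant, and further adjustment for $Z$ gives $(1-\kappa)v_{yy}$. The replicate has variance $(1-\kappa)v_{yy}/\kappa$. It is therefore as precise as an independent confirmatory trial of $\kappa n$ participants adjusted for both $X$ and $Z$. Table~\ref{tab:width} gives the resulting width ratios.

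\begin{table}[ht]\centering
\caption{Asymptotic width of \eqref{eq:interval} divided by that of other intervals for the same subgroup contrast. All comparators adjust for $X$. Entries are calculated from \eqref{eq:expansion} and hold at every depth.}\label{tab:width}
\begin{tabular}{llcccc}\toprule
Comparator & Squared ratio & $\kappa=0.2$ & $1/3$ & $0.5$ & $0.7$\\\midrule
Naive, ignoring $Z$ and selection & $(1-\kappa)/\kappa$ & 2.00 & 1.41 & 1.00 & 0.65\\
Honest 50:50, ignoring $Z$ & $(1-\kappa)/(2\kappa)$ & 1.41 & 1.00 & 0.71 & 0.46\\
Honest 50:50, adjusted for $Z$ & $1/(2\kappa)$ & 1.58 & 1.22 & 1.00 & 0.85\\\bottomrule
\end{tabular}
\end{table}

No information is created. A search that ignores $Z$ has only a fraction $1-\kappa$ of the precision of one that adjusts for it, and the replicate uses the remainder. If the search has already been run without $Z$, that cost has already been paid. If it is being planned, reserving a covariate keeps every participant available for growing the tree and avoids dependence on a random partition.

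\section{Discussion}\label{sec:discussion}
Under Assumptions~\ref{ass:rct}--\ref{ass:tree}, unused prognostic covariates give ordinary normal inference for the subgroup-average effects of a deterministic full-data tree. The intervals need neither known variances nor a correct prognostic model, and they avoid the extreme widths caused by near ties. Without any knowledge of the search, the same covariates give a test of no effect in a large reported subgroup.

Unlike the guarantees of \citet{Nakamura2026}, ours are asymptotic, and we report no finite-sample study. Subgroups must contain a fixed fraction of the trial, so a minimum cell size that stays constant as $n$ grows is not covered. The intervals are wide when $\kappa$ is small. The reserved covariates must also have had no influence on the search, which excludes choosing a subgroup after inspecting their balance within it.

Two questions remain. Data carving \citep{Fithian2014} might shorten the intervals by recovering information that the tree saw but did not need. In addition, a greedy tree examines only one covariate at a time within each node. It may therefore leave usable prognostic information even in the covariates it searched.

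\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs of the main results}\label{app:proofs}
Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Two lemmas on boxes}
Boxes form a Vapnik--Chervonenkis class. We use the following standard consequences \citep[Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1]{vdVW}. If $\E(\xi\mid X)=0$, then
\begin{equation}\label{eq:maximal}
\E\sup_R\Bigl|\sum_{X_i\in R}\xi_i\Bigr|^2\le Cn\norm\xi^2 .
\end{equation}
For a fixed such $\xi\in L^2$, the class $\{\ind_R\xi\}$ is totally bounded in $L^2$, and $\Gn$ is asymptotically equicontinuous on it. The averages of $\ind_R$ and $\ind_R\xi^2$ converge uniformly in $R$.

\begin{lemma}[Cell estimates]\label{lem:cells}
Let $T$ be $X$ or $(X,U)$. Partition its range into $o(n^{1/4})$ cells $Q$, with probabilities $p_Q$ and counts $n_Q$. Suppose estimates $\widehat a_Q$, constants $a_Q$ and a function $a$, all possibly depending on $n$, satisfy
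\[
np_Q\,\E\{(\widehat a_Q-a_Q)^2;\,n_Q>0\}\le C\sqrt n,\qquad
\norm{a_{Q(T)}-a(T)}\to0 .
\]
Put $r_i=\widehat a_{Q(T_i)}-a(T_i)$. If $\E(\xi\mid T)=0$ and $\E(\xi^2\mid T)\le C$, then
\[
\sup_R\Bigl|\sum_{X_i\in R}r_i\xi_i\Bigr|=o_P(\sqrt n),\qquad \sum_ir_i^2=o_P(n).
\]
\end{lemma}
\begin{proof}
The part $a_Q-a$ of $r_i$ is handled by \eqref{eq:maximal} and Markov's inequality. The other part contributes at most
\[
\sum_Q|\widehat a_Q-a_Q|\,\sup_R\Bigl|\sum_{X_i\in R,\,T_i\in Q}\xi_i\Bigr|
\]
to the supremum. By Cauchy--Schwarz and \eqref{eq:maximal}, each term has expectation at most $Cn^{1/4}$, so the sum is $o_P(\sqrt n)$. The Euclidean norm of this part of $r$ is at most $\sum_Qn_Q^{1/2}|\widehat a_Q-a_Q|$, whose terms obey the same bound.
\end{proof}

\begin{lemma}[From fixed to selected boxes]\label{lem:selected}
Let $(X,\chi)$ have a fixed law, with $\chi\in L^2$, $\E(\chi\mid X)=0$, and $\E(\chi^2\mid X)>0$ on a set $\mathcal N$. Suppose that:
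\begin{enumerate}[label=(\roman*)]
\item $t_R=\Gn(\ind_R\chi)/\norm{\ind_R\chi}+o_P(1)$ uniformly over boxes $R\subset\mathcal N$ with $n_R\ge\gamma n$;
\item for each bounded $f(X)$, the law of $\Gn(f\chi)$ given $\mathcal H_n$ converges weakly in probability to $N(0,\norm{f\chi}^2)$.
\end{enumerate}
Then the $t_R$, $R\subset\mathcal N$, are standard normal given $\mathcal H_n$.
\end{lemma}
\begin{proof}
There are at most $1/\gamma$ selected boxes. With probability tending to one, each has population mass at least $\gamma/2$, and hence $\norm{\ind_{R_j}\chi}\ge c$. Fix $\eta>0$ and a finite $\eta$-net of $\{\ind_R\chi\}$. By (ii) and the Cram\'er--Wold device, $\Gn$ on this net converges conditionally to the centred Gaussian vector with the same covariance.

Replace each $\ind_{R_j}\chi$ by a nearest net element, and divide by $\norm{\ind_{R_j}\chi}$. These choices are $\mathcal H_n$-measurable. The conditional law of the resulting vector is thus within $o_P(1)$ of a centred Gaussian law in the bounded-Lipschitz metric. Since the boxes are disjoint, its covariance is $\mathrm{Id}+O(\eta)$. By equicontinuity, the replacement error vanishes in probability as $n\to\infty$ and then $\eta\to0$. Markov's inequality makes this error, and the error in (i), conditionally negligible too. Finally, weak convergence to $N_J(0,\mathrm{Id})$ is uniform over convex sets \citep{Rao1962}.
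\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}
\begin{proof}
\emph{Step 1: orthogonality.}
By definition $\E(\eps\mid X,A)=0$, and by randomization $\E(\zeta\mid X,A)=0$. Further,
\[
\E(\psi H\eps\mid X)=v_{yy}-\beta v_{yz}=0,\qquad
\E(\psi^2\mid X)=\beta^2v_{zz}-v_{yy}=v_{yy}(\kappa^{-1}-1).
\]

\emph{Step 2: the cell estimates.}
The bounded fourth moments give each cell mean, variance and covariance a mean squared error of at most $C/(np_Q)$ about its population value in that cell. The map $(u,v)\mapsto u/\max(v,u/\Gamma)$ is bounded by $\Gamma$, and is Lipschitz on sets where $u$ is bounded away from zero. The population cell value of $\widehat v_{yy}$ is at least $\inf v_{yy}>0$. The same error bound therefore holds for $\widehat\beta$ and $\widehat\beta\widehat z$.

Given $X$ and $A=a$, the first two moments of $(Y,Z)$ are bounded functions that converge in $L^2$ as $n\to\infty$. Averaging over cells is a contraction on $L^2$, and it converges strongly to the identity by martingale convergence. Since $\beta\le\Gamma$, the hypotheses of Lemma~\ref{lem:cells} hold for $\widehat m_0,\widehat m_1,\widehat\beta,\widehat\beta\widehat z$, with $a=m_0,m_1,\beta,\beta\bar z$, respectively.

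\emph{Step 3: the expansion.}
The difference $\widehat m_1-\widehat m_0+\widehat\psi-\tau-\psi$ equals
\[
(\widehat m_1-m_1)\Bigl(1-\frac A\pi\Bigr)
-(\widehat m_0-m_0)\Bigl(1-\frac{1-A}{1-\pi}\Bigr)
-(\widehat\beta-\beta)HZ+(\widehat\beta\widehat z-\beta\bar z)H .
\]
In each term, the factor multiplying the estimation error has mean zero and bounded variance given $X$. Lemma~\ref{lem:cells} gives $n_R(\widehat\theta_R-\theta_R)=\sqrt n\{\Gn(\ind_R\psi)+o_P(1)\}$ uniformly in $R$. It also gives $\sum_i(\widehat\psi_i-\psi_i)^2=o_P(n)$; for the term containing $Z$, use Cauchy--Schwarz, $|\widehat\beta-\beta|\le\Gamma$ and $\E Z^4<\infty$. The uniform laws of large numbers now yield \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}
\begin{proof}
By \eqref{eq:tilt}, the bounded function $a(X)=\E(\varphi\eps\mid X,A)$ does not depend on $A$. We construct a coupling that keeps $(X_i,A_i)_{i\le n}$ fixed and changes $O_n$ with probability $o(1)$. Put
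\[
K=\lceil n^{4/5}\rceil,\qquad \mu(k)=\min(k,K)/n,\qquad e_n=n^{-6/25}.
\]
For distinct oriented candidates in one parent, write $I_{sr}=I_s\triangle I_r$ and $k_{sr}=|I_{sr}|$.

\emph{Step 1: the loadings.}
Boxes pick out at most $(n+1)^{2p}$ subsets of participants. By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{eq:balance}
\sup_R\Bigl|\frac1n\sum_{X_i\in R}(A_i-\pi)u(X_i)\Bigr|\le C\sqrt{\frac{\log n}n}
\end{equation}
for $u=a$ and for every entry $u$ of $bb\trans$. Fix a design satisfying \eqref{eq:balance}. All later probabilities are conditional on it, and all bounds are uniform over such designs.

For an eligible $s$ in a parent $R$, let $G_s=n^{-1}\sum_{X_i\in R}\omega(A_i)f_{s,i}f_{s,i}\trans$. With $\mathbf e$ the last coordinate vector,
\begin{equation}\label{eq:loading}
\sqrt n\,\ell_{s,i}=\omega(A_i)\,f_{s,i}\trans
\frac{G_s^{-1}\mathbf e}{(\mathbf e\trans G_s^{-1}\mathbf e)^{1/2}}\qquad(X_i\in R).
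\end{equation}
Let $\bar G_s$ be the expectation of $G_s$ over the assignments. On each treatment-by-child cell, a combination $u\trans f_{s,i}$ is a combination of the entries of $b(X_i)$, and the four coefficient vectors determine $u$. Eligibility therefore gives $\bar G_s\succeq c\,\mathrm{Id}$. By \eqref{eq:balance}, $G_s-\bar G_s=O(\sqrt{\log n/n})$. The fraction in \eqref{eq:loading} is Lipschitz on bounded, uniformly positive definite matrices.

Put $\pi_\omega=\pi\omega(1)/\E\omega(A)$ and $q_s=|I_s|/n_R$. The function $(A_i-\pi_\omega)(\ind\{i\in I_s\}-q_s)$ is a combination of the regressors with last coefficient one. Under $\bar G_s$ it is orthogonal to the other regressors, because $\omega(A)(A-\pi_\omega)$ has mean zero and $\ind\{i\in I_s\}-q_s$ sums to zero. Moreover, $\omega(A)(A-\pi_\omega)$ is a positive multiple of $H$. Hence, for some $c_s\in[c,C]$,
\begin{equation}\label{eq:ideal}
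\sqrt n\,\ell_{s,i}=c_sH_i(\ind\{i\in I_s\}-q_s)+O(\sqrt{\log n/n})\qquad(X_i\in R).
\end{equation}
Since $q_s\in[\gamma,1-\gamma]$, for large $n$ we have $c\le\sqrt n|\ell_{s,i}|\le C$ in the parent. For $i\in I_{sr}$, the entries $\ell_{s,i}$ and $\ell_{r,i}$ have opposite signs. For $i\notin I_{sr}$, \eqref{eq:loading} and $G_s-G_r=O(k_{sr}/n)$ give $|\ell_{s,i}-\ell_{r,i}|\le Ck_{sr}n^{-3/2}$. Consequently, for every $x\in\R^n$,
\begin{gather}
|(\ell_s-\ell_r)\trans x|\le\frac C{\sqrt n}\Bigl(\sum_{i\in I_{sr}}|x_i|+\frac{k_{sr}}n\sum_i|x_i|\Bigr),\label{eq:harm}\\
(\ell_s-\ell_r)\trans V\ell_s=\tfrac12(\ell_s-\ell_r)\trans V(\ell_s-\ell_r)\ge ck_{sr}/n.\label{eq:gain}
\end{gather}
Also, \eqref{eq:balance} and \eqref{eq:ideal} give
\begin{equation}\label{eq:prognostic}
\Bigl|\sum_i\ell_{s,i}\,a(X_i)\Bigr|\le C\sqrt{\log n}.
\end{equation}

\emph{Step 2: a translation inequality.}
Consider at most $n^C$ Borel sets $E_m\subset\R^n$ and vectors $x_m$. Suppose that the sets $E_m+tx_m$ are disjoint for each $t\in[0,1]$. We claim that
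\begin{equation}\label{eq:shift}
\Bigl|\Prob\Bigl\{Y\in\bigcup_m(E_m+x_m)\Bigr\}-\Prob\Bigl\{Y\in\bigcup_mE_m\Bigr\}\Bigr|
\le Cn^{1/4}\sqrt{\log n}\,\max_m\norm{x_m}_4 ,
\end{equation}
where $\norm\cdot_4$ is the vector $\ell^4$ norm. By Assumption~\ref{ass:smooth}, the product density of $Y$ has an integrable weak gradient, equal to the density times $\varrho=(\varrho_i)_{i\le n}$. Thus
\[
\Prob(Y\in E_m+x_m)-\Prob(Y\in E_m)=\int_0^1\E\bigl(\ind\{Y\in E_m+tx_m\}\,x_m\trans\varrho\bigr)\,dt .
\]
By disjointness, the absolute value of the sum over $m$ is at most $\E\max_m|x_m\trans\varrho|$. The $\varrho_i$ are independent and centred. Symmetrization and the maximal inequality for Rademacher sums bound this expectation by
\[
C\sqrt{\log n}\;\E\max_m\Bigl(\sum_ix_{m,i}^2\varrho_i^2\Bigr)^{1/2}
\le C\sqrt{\log n}\,\max_m\norm{x_m}_4\,\E\norm\varrho_4 .
\]
Since $\E\norm\varrho_4\le Cn^{1/4}$, the claim follows.

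\emph{Step 3: a direction that widens every winning margin.}
Let $N_s(k)$ contain the participants who are among the $k$ smallest or $k$ largest in some coordinate within one of the two children of $s$, breaking ties by index. Then $|N_s(k)|\le4pk$. The intersection of $I_{sr}$ with either child is an initial or final segment in the coordinate used by $r$. Therefore
\begin{equation}\label{eq:window}
I_{sr}\subset N_s(k_{sr}),\qquad |I_{sr}\cap N_s(K)|\ge\min(k_{sr},K).
\end{equation}
Let $g_s$ have entries $n^{-1/2}\operatorname{sign}(\ell_{s,i})$ on $N_s(K)$ and zero elsewhere. Step 1 and \eqref{eq:window} give
\[
(\ell_s-\ell_r)\trans g_s\ge c\mu(k_{sr})-CKk_{sr}/n^2 .
\]
By \eqref{eq:gain}, there are constants $C',C''$ for which $x_s=C'g_s+C''(K/n)V\ell_s$ satisfies
\begin{equation}\label{eq:widen}
(\ell_s-\ell_r)\trans x_s\ge\mu(k_{sr})\qquad\text{for all }r\ne s.
\end{equation}
Now take any pair $s',r'$ in any parent. Since $kK/n\le\min(k,K)$, \eqref{eq:harm} gives a constant $C_1\ge1$ with
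\begin{equation}\label{eq:others}
|(\ell_{s'}-\ell_{r'})\trans x_s|\le C_1\mu(k_{s'r'}).
\end{equation}
Finally, $\norm{x_s}_4\le Cn^{-3/10}$.

\emph{Step 4: all grown splits have wide margins.}
Distinct oriented candidates have distinct loadings, so ties have probability zero. Say that a selected split $s$ has \emph{margin $\Lambda$} if $S_s-S_r\ge\Lambda\mu(k_{sr})$ for all $r\ne s$. Put $\Lambda_j=(2C_1)^{-j}\log^3n$. We show by induction on $j$ that, with probability $1-o(1)$, every split at depth $j$ has margin $\Lambda_j$.

Fix a node address at depth $j$. Let $m$ range over the sequences of oriented splits from the root to that address, ending with its own split $s$. There are at most $n^C$ sequences. Let $E_m$ be the set of outcomes for which these splits win strictly and the ancestors have their stated margins. Take $x_m=\Lambda_jx_s$. By \eqref{eq:widen} and \eqref{eq:others}, the same splits still win on $E_m+tx_m$ for $t\in[0,1]$. These sets are therefore disjoint. On $E_m+x_m$, the last split has margin $\Lambda_j$.

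By induction, the union of the $E_m$ has probability within $o(1)$ of the probability that the address is split. The right side of \eqref{eq:shift} is $O(n^{-1/20}\log^4n)$. Hence the address is split without margin $\Lambda_j$ with probability $o(1)$. There are finitely many addresses, which completes the induction. Let $\mathcal M$ be the event that every grown split has margin $\Lambda_D$; then $\Prob(\mathcal M)\to1$.

\emph{Step 5: pruning and rounding are stable.}
For a fixed grown tree, let $o(S)$ comprise the retained splits and the rounded scores, as a function of the nonnegative vector $S$ of selected scores. Both components are nondecreasing in every coordinate. Call $S$ \emph{stable} if $S\ge e_n\ind$ and $o(S-e_n\ind)=o(S+e_n\ind)$. By monotonicity, changing each coordinate of a stable vector by at most $e_n$ leaves $o$ unchanged.

Lemma 1 of \citet{Nakamura2026} states that $\ell_w\trans V\ell_{w'}=0$ for distinct internal nodes of a tree. This identity is algebraic and does not require $V$ to be the true covariance. For a grown tree $m$, put $u_m=\sum_wV\ell_w$. Adding $tu_m$ to $Y$ then raises every selected score by exactly $t$. For $0\le t\le n^{-1/5}$, \eqref{eq:harm} shows that each comparison changes by at most $Ctk_{sr}/n\le C\mu(k_{sr})$. On $\mathcal M$, the grown tree is therefore unchanged.

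As $t$ runs over $[0,2n^{-1/5}]$, the value $o(S+t\ind)$ changes a bounded number of times. So $S+t\ind$ is stable for all $t\in[0,n^{-1/5}]$ outside a set of length $Ce_n=o(n^{-1/5})$. By Fubini's theorem, there is a nonrandom $t$ in this range such that, with probability $1-o(1)$, $\mathcal M$ holds and $S+t\ind$ is stable. Divide this event according to the grown tree $m$, and apply \eqref{eq:shift} with $x_m=tu_m$. The error is $O(n^{-1/5}\sqrt{\log n})$. It follows that $S$ itself is stable with probability $1-o(1)$.

\emph{Step 6: the coupling.}
Choose a constant $\bar\varphi>\sup|\varphi|$. Draw independent Bernoulli marks $B_i$ with mean $\bar\varphi/\sqrt n$, independently of the data. If $B_i=1$ and $|\eps_i|\le M$, replace $(W_i,\eps_i)$ by a new draw. Its density relative to the conditional law given $(X_i,A_i)$ is
\[
\frac{(1+\varphi/\bar\varphi)\,\ind\{|\eps|\le M\}}{\Prob(|\eps|\le M\mid X_i,A_i)} .
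\]
Leave all other observations unchanged. On $\{|\eps|\le M\}$, the resulting relative density is
\[
1-\frac{\bar\varphi}{\sqrt n}+\frac{\bar\varphi}{\sqrt n}\Bigl(1+\frac\varphi{\bar\varphi}\Bigr)=1+\frac\varphi{\sqrt n},
\]
and elsewhere it is one. The new sample thus has the required law. The outcome changes $\Delta_i$ are independent, with $|\Delta_i|\le2MB_i$ and $\E\Delta_i=a(X_i)/\sqrt n$.

\emph{Step 7: the records agree.}
The sum $\ell_s\trans\Delta$ has variance $O(n^{-1/2})$ and summands of size $O(n^{-1/2})$. By \eqref{eq:prognostic}, its mean is $O(\sqrt{\log n/n})$. Bernstein's inequality and a union bound over all parents and candidates give, with probability $1-o(1)$,
\begin{equation}\label{eq:far}
\max_s|\ell_s\trans\Delta|\le Cn^{-1/4}\sqrt{\log n}\le e_n .
\end{equation}
On $\mathcal M$, a competitor with $k_{sr}>K$ trails by at least $\Lambda_DK/n>2e_n$. It therefore still loses.

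For closer competitors, we use the independence of the marks and the original tree. Apply Markov's inequality to each selected $s$ and each of the $O(\log n)$ powers of two $k\le2K$. With probability $1-O(1/\log n)$,
\[
\sum_{i\in N_s(k)}B_i\le\frac{k\log^2n}{\sqrt n}\quad\text{for all these }s,k,
\qquad\sum_iB_i\le\sqrt n\log^2n .
\]
If $k_{sr}\le K$, then \eqref{eq:harm} and \eqref{eq:window} give, for large $n$,
\[
|(\ell_s-\ell_r)\trans\Delta|\le C(k_{sr}/n)\log^2n<\Lambda_D\,\mu(k_{sr}).
\]
These competitors also lose. Proceeding from the root, the two samples grow the same oriented tree. By \eqref{eq:far} and Step 5, their pruned trees and rounded scores agree as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree} and Corollary~\ref{cor:coverage}}
\begin{proof}
\emph{Step 1: bounded directions.}
Take $\varphi$ as in Proposition~\ref{prop:tree} and $t\in\R$, and put $L_n=\prod_i(1+t\varphi_i/\sqrt n)$. Applied to $t\varphi$, that proposition states that $\E|\E(L_n\mid\Fn)-1|\to0$. A Taylor expansion gives
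\[
L_n-\exp(t\,\Gn\varphi-t^2\norm\varphi^2/2)\to0
\]
in probability. Both terms are bounded in $L^2$, so the convergence holds in $L^1$. Thus
\[
\E\{\exp(t\,\Gn\varphi)\mid\Fn\}\to\exp(t^2\norm\varphi^2/2)\quad\text{in probability}.
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, and hence for all $t$ by convexity. The conditional law of $\Gn\varphi$ therefore converges weakly in probability to $N(0,\norm\varphi^2)$.

\emph{Step 2: approximation.}
Let $\chi=f(X)\psi$ with $f$ bounded, and put $u=(A,1-A,H\eps)\trans$. Condition \eqref{eq:tilt} is equivalent to $\E(\varphi u\mid X)=0$, and \eqref{eq:orth} gives $\E(\chi u\mid X)=0$. Define
\[
u_M=u\ind\{|\eps|\le M\},\quad\chi_M=\chi\ind\{|\chi|\le M,|\eps|\le M\},\quad
\Sigma_M=\E(u_Mu_M\trans\mid X).
\]
By the fourth-moment bound, $\Sigma_M\to\operatorname{diag}(\pi,1-\pi,v_{yy})$ uniformly. For large $M$, the function
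\[
\varphi_M=\chi_M-u_M\trans\Sigma_M^{-1}\E(u\chi_M\mid X)
\]
is therefore bounded. It vanishes when $|\eps|>M$ and satisfies \eqref{eq:tilt}. Since $\E(u\chi_M\mid X)=\E\{u(\chi_M-\chi)\mid X\}$, we have $\norm{\varphi_M-\chi}\le C\norm{\chi_M-\chi}\to0$. The variance of $\Gn(\varphi_M-\chi)$ is $\norm{\varphi_M-\chi}^2$ for every $n$, so Step 1 extends to $\chi$. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:selected}, with $\mathcal N=\R^p$, prove the theorem.

\emph{Step 3: contrasts.}
The studentized error of \eqref{eq:interval} is $\sum_j\widehat w_jt_{R_j}$, where $\widehat w$ is the unit vector proportional to $(a_j\widehat s_{R_j})_j$. By \eqref{eq:expansion}, $\widehat w$ differs by $o_P(1)$ from an $\Fn$-measurable unit vector. The error is therefore conditionally asymptotically $N(0,1)$. Conditional probabilities are bounded, so the coverage also converges in $L^1$. This gives the assertion for $E_n$.
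\end{proof}

\subsection{Justification of Remark~\ref{rem:cv}}
The coupling in the proof of Proposition~\ref{prop:tree} does not depend on the tree. A union bound therefore covers finitely many records. Restricting all sums to a prespecified subset changes none of the estimates. Validation scores satisfy \eqref{eq:far}, and their loadings are $V$-orthogonal by the same algebraic identity. Step 5 applies to their rounded values by translating only the validation outcomes, which leaves the corresponding tree unchanged. Rounding is monotone on the whole line, so nonnegativity is not needed there.

\subsection{Proof of Theorem~\ref{thm:any}}
\begin{proof}
\emph{Step 1: a conditional central limit theorem.}
Let $\chi\in L^2$ satisfy $\E(\chi\mid X,A,Y)=0$, and let $f(X)$ be bounded. Given $\Sn$, the variables $f(X_i)\chi_i$ are independent and centred. Their average conditional variance converges to $\norm{f\chi}^2$ by the law of large numbers. Their conditional Lindeberg sum has expectation $\E(f^2\chi^2;\,|f\chi|>\eta\sqrt n)\to0$. Hence condition (ii) of Lemma~\ref{lem:selected} holds with $\mathcal H_n=\Sn$.

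\emph{Step 2: part (a).}
On $\{X\in\mathcal N\}$, the assignment is independent of $(W,U)$ given $X$. Thus $\E(\psi^*\mid X,A,Y)=0$ and $\E(\ind_{\mathcal N}H\mid X,U)=0$. Take $a=\E(Z^*\mid X,U)$ and $a_Q=\E(Z^*\mid Q)$. Martingale convergence gives $\norm{a_Q-a}\to0$. Since $\operatorname{var}(Z^*\mid Q)\le Cp_Q^{-1/2}$, the cell means satisfy
\[
np_Q\,\E\{(\widehat a_Q-a_Q)^2;\,n_Q>0\}\le Cp_Q^{-1/2}\min(np_Q,2)\le C\sqrt n .
\]
Apply Lemma~\ref{lem:cells} with $\xi=\ind_{\mathcal N}H$. It allows $\widehat z_i^*$ to be replaced by $a(X_i,U_i)$ in the numerator and denominator of \eqref{eq:test}. This gives condition (i) of Lemma~\ref{lem:selected} with $\chi=\psi^*$, and Step 1 gives condition (ii).

\emph{Step 3: part (b).}
Condition \eqref{eq:bridge} says that $\E(\psi\mid X,A,Y)=0$. Apply Step 1, Proposition~\ref{prop:expansion} and Lemma~\ref{lem:selected}. The argument for contrasts is unchanged.
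\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
\begin{proof}
\emph{Step 1: local alternatives.}
For $g\in\mathcal T$, the function $g^W=\E(g\mid X,W,A)$ does not depend on $A$. Put $g^Y=g-g^W$. Truncate both functions at $\pm n^{1/8}$, and recentre them given $X$ and given $(X,W,A)$, respectively. Call the results $g_n^W,g_n^Y$. The relative density
\[
(1+g_n^W/\sqrt n)(1+g_n^Y/\sqrt n)=:1+g_n/\sqrt n
\]
preserves the law of $(X,A)$ and the independence of $A$ and $(X,W)$. It thus defines a randomized trial. We have $g_n\to g$ in $L^2$, $\sup|g_n|=O(n^{1/8})$ and $\E(g_n\mid X,A)=0$. A Taylor expansion gives the stated log-likelihood ratio. The function $\tau$ changes by $n^{-1/2}\E(g_nH\eps\mid X)$, which gives the stated change in $\theta_R$.

\emph{Step 2: a power bound.}
Write $g=g_1+g_2$ with centred, orthogonal terms, and let $\phi_n$ have level $\alpha$ given $\Gn g_1$. Pass to a subsequence along which the power tends to its limit superior and $(\phi_n,\Gn g_1,\Gn g_2)$ converges in law to $(\phi,N_1,N_2)$. Here $N_1,N_2$ are independent centred normal variables, and $\E(\phi\mid N_1)\le\alpha$. The likelihood ratios are uniformly integrable because their limit has mean one. The limiting power is therefore
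\[
\E\Bigl[e^{N_1-\norm{g_1}^2/2}\,\E\bigl\{\phi\,e^{N_2-\norm{g_2}^2/2}\mid N_1\bigr\}\Bigr]
\le\Phi(\norm{g_2}-z_{1-\alpha}),
\]
by the Neyman--Pearson lemma conditional on $N_1$. If $g_2\ne0$, a test that rejects when $\Gn g_2/\norm{g_2}+o_P(1)>z_{1-\alpha}$ has the required level and attains equality. If $g_1$ is a function of $(X,A,Y)$, level $\alpha$ given $\Sn$ implies level $\alpha$ given $\Gn g_1$.

\emph{Step 3: part (a).}
The score \eqref{eq:optimal} satisfies $\E\{H^2(\eps-\zeta)\mid X,W\}=0$. Hence $v_{yz}=v_{zz}$, $\beta=1/\kappa$, and $g=(d/\sigma^2)f\kappa^{-1}H(\eps-\zeta)$ belongs to $\mathcal T$. By \eqref{eq:orth},
\[
g=\frac d{\sigma^2}f(\kappa^{-1}-1)H\eps+\frac d{\sigma^2}f\psi
\]
is an orthogonal decomposition, and $\E(gfH\eps)=d$. Its second term has norm $d/\sigma$. Apply Step 2 and \eqref{eq:expansion}, whose proof holds for any $\gamma>0$.

\emph{Step 4: part (b).}
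On $R\subset\mathcal N$ we have $\E(Z^*\mid X,W,A)=0$, so $g=d\,\ind_RHZ^*$ belongs to $\mathcal T$. Take $g_1=d\,\ind_RH\,\E(Z^*\mid X,U)$ and $g_2=d\,\ind_R\psi^*$. Apply Step 2 and the expansion of $t_R^*$ in the proof of Theorem~\ref{thm:any}.

\emph{Step 5: part (c).}
We use a range argument of the kind in \citet{Severini2012}. Put $\Pi g=g-\E(g\mid X,A,Y)$. Suppose that $|\E(gfH\eps)|\le C\norm{\Pi g}$ for all $g\in\mathcal T$. The Riesz representation theorem gives $\chi$ with $\Pi\chi=\chi$ and $\E(g\chi)=\E(gfH\eps)$ on $\mathcal T$. Then $fH\eps-\chi$ is orthogonal to $\mathcal T$, so it equals $a(X)+Hh(X,W)$ for square-integrable $a,h$. Conditioning on $X$ gives $a=0$. Conditioning on $(X,A,Y)$ gives $\E(h\mid X,A,Y)=f\eps$, contrary to the hypothesis.

There are therefore scores $g\in\mathcal T$ with $\E(gfH\eps)=d$ and arbitrarily small $\norm{\Pi g}$. Step 2 with $g_2=\Pi g$ completes the proof.
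\end{proof}

\end{document}
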